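\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\HV}{\mathcal{H}}
\newcommand{\Ib}{\overline{I}}

\begin{document}

\title{Dominance Resistance near the Weak Pareto Boundary: A Proof with Two Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An objective vector near the weak Pareto boundary ($WPB$) is dominated by only a small part of the feasible objective region. Zheng, Deng, and Wang found that this part has volume $\Theta(\Delta^\nu)$, where $\Delta$ is the distance to the $WPB$ and $\nu$ is its category. Their derivation estimates an integral of Tchebycheff scalarizations over a sphere. This paper proves the same law, for any number of objectives and any category, by placing the dominating region between two boxes. Each box has $\nu$ sides of order $\Delta$, and its other sides are of order one. The proof uses no integral, no scalarization, and no earlier result. The hypotheses are also made precise and shown to be sharp. In particular, the proof covers every inner point of a $WPB$ at which the law is true.
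\end{abstract}

\begin{IEEEkeywords}
Multi-objective optimization, weak Pareto boundary, dominance resistance, hypervolume.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{E}{volutionary} algorithms for a multi-objective optimization problem (MOP) commonly discard a solution once they find another that dominates it. This works poorly on dominance-resistant solutions (DRSs)~\cite{ikeda}, which lie far from the Pareto front and yet are rarely dominated. DRSs collect near the weak Pareto boundary ($WPB$), also known as the hardly dominated boundary~\cite{wang}.

Zheng, Deng, and Wang~\cite{zheng} quantified this effect. They classify the points of the $WPB$ by the number $\nu$ of objectives that can be improved only at a cost in another objective. Their main theoretical result~\cite[Sec.~III-C]{zheng} is that the region dominating a DRS at distance $\Delta$ from such a boundary has volume $\Theta(\Delta^\nu)$. The degree of dominance resistance (DDR) therefore grows like $\Delta^{-\nu}$.

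The derivation in~\cite{zheng} is the only one known to us. It starts from the polar formula for the hypervolume in~\cite{zhang} and extends it to general reference points. It then divides the sphere of weight vectors into two parts and bounds the integral over each part from both sides. For two limiting shapes of the Pareto front, however, \cite[Sec.~III-B]{zheng} notes that the region is a box, whose volume can be read off directly.

This paper shows that boxes suffice in general. Its contributions are the following:
\begin{itemize}
\item The law $\Theta(\Delta^\nu)$ is proved with one inscribed and one circumscribed box (Section~\ref{sec:analysis}). Given the normal vector along which \cite{zheng} moves the DRS, the further assumption in \cite{zheng} of a properly Pareto-optimal front is not needed.
\item The hypotheses are shown to be sharp (Section~\ref{sec:sharp}). The law is stated informally in~\cite{zheng}, and it is false if it is read as including all degenerate points of the $WPB$. Two converses and two test problems delimit the exceptions. They are not used in the proof of the law.
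\end{itemize}

Several ingredients are familiar. The hypervolume is the volume of a union of boxes~\cite{zitzler}, and tight bounding boxes are used in~\cite{bringmann} to sample hypervolume contributions. The one-sided notion of a normal vector comes from variational analysis~\cite{rockafellar}. Bounded trade-offs were introduced by Geoffrion~\cite{geoffrion}, and their connection with stability under relaxed constraints goes back to Benson and Morin~\cite{benson}.

Section~\ref{sec:pre} gives the definitions, Section~\ref{sec:analysis} contains the theorem and its proof, Section~\ref{sec:sharp} examines the hypotheses, and Section~\ref{sec:conclusion} concludes. Table~\ref{tab:notation} collects the notation.

\begin{table}[ht]
\centering
\caption{Main symbols.}
\label{tab:notation}
\begin{tabular}{cp{44ex}}
\toprule
Symbol & \multicolumn{1}{c}{Description}\\
\midrule
$m$, $[m]$ & Number of objectives, and $\{1,\ldots,m\}$.\\
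$Z$ & Set of feasible objective vectors.\\
$I$, $\Ib$ & A set of $\nu$ objectives, and $[m]\setminus I$.\\
$\be_j$, $\be_S$ & The $j$-th unit vector, and $\sum_{j\in S}\be_j$.\\
$\bz'$, $\br$ & A point of $WPB_{\nu,i}$, and a DRS approaching it.\\
$\Delta$ & Distance from $\br$ to $WPB_{\nu,i}$.\\
$E(\br)$ & Enclosed region $\{\bz\in Z:\bz\le\br\}$.\\
$\mu$, $\|\cdot\|$ & Lebesgue measure and maximum norm.\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

\subsection{Basic Concepts}
An MOP minimizes $\mathbf f=(f_1,\ldots,f_m)^\intercal$ over a set $\Omega$. Only the feasible objective region $Z=\mathbf f(\Omega)$ matters here. We take $Z$ to be compact, so that optima are attained, as they are taken to be in~\cite{zheng}.

The relations $\bu\le\bv$ and $\bu<\bv$ are meant in every coordinate, and $[\bu,\bv]=\{\bz:\bu\le\bz\le\bv\}$ is called a \emph{box}. Distances use the maximum norm. Any other norm changes only constant factors.

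\begin{definition}
A vector $\bu$ \textbf{\em dominates} $\bv$ if $\bu\le\bv$ and $\bu\ne\bv$. The \textbf{\em Pareto front} $PF$ consists of the $\bv\in Z$ that no $\bu\in Z$ dominates. The \textbf{\em weak Pareto front} $WPF$ consists of the $\bv\in Z$ for which no $\bu\in Z$ satisfies $\bu<\bv$.
\end{definition}

\subsection{Weak Pareto Boundary}
The $WPB$ is the set $WPF\setminus PF$. Its categories are defined as in the verbal description of~\cite[Sec.~II-B]{zheng}. Fix $\nu\in[m-1]$, and let $I=I_{\nu,i}$ be the $i$-th subset of $[m]$ with $\nu$ elements.

\begin{definition}\label{def:wpb}
Objective $j$ is \textbf{\em improvable} at $\bv\in Z$ if some $\bz\in Z$ has $\bz\le\bv$ and $z_j<v_j$. The set $WPB_{\nu,i}$ consists of the $\bv\in Z$ whose improvable objectives are exactly those in $\Ib$.
\end{definition}

Since $I$ and $\Ib$ are nonempty, $WPB_{\nu,i}\subseteq WPF\setminus PF$.

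\begin{definition}\label{def:inner}
Let $\bz'\in WPB_{\nu,i}$. It is an \textbf{\em inner point} if all points of the $WPF$ sufficiently close to it belong to $WPB_{\nu,i}$, and a \textbf{\em rim point} otherwise. A \textbf{\em joint improvement} of $\bz'$ is a vector $\by\in Z$ with $\by\le\bz'$ and $y_k<z'_k$ for all $k\in\Ib$.
\end{definition}

\section{Quantification of Dominance Resistance}\label{sec:analysis}
The DDR of a DRS $\br\in Z$ is the reciprocal of the probability that a sampled vector dominates $\br$. We keep the two modeling assumptions of~\cite{zheng}:
\begin{itemize}
\item Samples are uniformly distributed on $Z$.
\item The enclosed region $E(\br)=\{\bz\in Z:\bz\le\br\}$ fills the space between the $WPF$ and $\br$, that is,
\begin{equation}\label{eqn:fill}
[\bz,\br]\subseteq E(\br)\quad\text{for every }\bz\in E(\br).
\end{equation}
\end{itemize}
By compactness, every feasible vector lies above a point of the $PF$, so $E(\br)=\bigcup_{\bz\in PF}[\bz,\br]$. Its volume is thus the hypervolume $\HV(PF,\br)$, and
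\begin{equation}\label{eqn:ddr}
DDR(\br)=\mu(Z)/\HV(PF,\br).
\end{equation}

\subsection{DRS on the $WPB$}
If $\br\in WPF$, every vector of $E(\br)$ agrees with $\br$ in some coordinate. Then $E(\br)$ lies in $m$ hyperplanes, its volume is zero, and the DDR is infinite.

\subsection{DRS near the $WPB$: A Case Study}\label{ssec:case}
The case studies of~\cite{zheng}, normalized and truncated at $2$, have
\begin{equation}\label{eqn:case}
Z=\Big\{\bz\in[0,2]^m:\sum_{j=1}^m\max\{1-z_j,0\}^p\le1\Big\}.
\end{equation}
Let $z'_j<1$ for $j\in I$, with $\sum_{j\in I}(1-z'_j)^p=1$, and let $z'_k=1.3$ for $k\in\Ib$. Put $\br=\bz'+\epsilon\be_I$ for a small $\epsilon>0$.

Consider $p=1$. Replacing each entry $1.3$ of $\bz'$ by $1$ gives a feasible vector $\by$, so $E(\br)$ contains the box $[\by,\br]$. Conversely, every $\bz\in E(\br)$ has $\sum_{j\in I}z_j\ge\sum_{j\in I}z'_j$, and hence $r_j-z_j\le\nu\epsilon$ for each $j\in I$. This places $E(\br)$ in a second box, and
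\[
0.3^{m-\nu}\epsilon^\nu\le\HV(PF,\br)\le1.3^{m-\nu}(\nu\epsilon)^\nu .
\]
The general proof has the same two steps.

\subsection{DRS near the $WPB$: General Analysis}

\subsubsection{Setup}
Fix $\bz'\in WPB_{\nu,i}$ and a constant $c\in(0,1]$. For each small $\epsilon>0$, let $\br$ be a DRS with
\begin{equation}\label{eqn:approach}
c\epsilon\le r_j-z'_j\le\epsilon\ \ (j\in I),\qquad r_k=z'_k\ \ (k\in\Ib).
\end{equation}
All asymptotic statements refer to $\epsilon\to0$.\footnote{In~\cite{zheng}, the gaps are written as $\epsilon^2<r_j-z'_j<\epsilon$ and treated as first-order infinitesimals, which is what \eqref{eqn:approach} expresses. Gaps equal to $\epsilon^{3/2}$, for example, give the order $\epsilon^{3\nu/2}$, which is still $\Delta^\nu$.}

In~\cite{zheng}, the DRS moves along a normal vector of $WPB_{\nu,i}$ that changes exactly the objectives in $I$, and proper Pareto optimality is assumed as well. Either one of the following conditions is enough here.
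\begin{itemize}
\item \emph{Normal vector} (N). There is a vector $\bn$, positive on $I$ and zero on $\Ib$, such that
\[
\bn^\intercal(\bz-\bz')\ge-o(\|\bz-\bz'\|)
\]
as $\bz\to\bz'$ within the $WPF$. We scale it so that $\sum_j n_j=1$.
\item \emph{Proper trade-offs} (P). There is an $M>0$ such that
\[
z'_j-z_j\le M\max_{l\in I}\,(z_l-z'_l)
\]
whenever $j\in I$, $\bz\in Z$, $z_j<z'_j$, and $z_k\le z'_k$ for all $k\in\Ib$.
\end{itemize}
An ordinary surface normal satisfies $\bn^\intercal(\bz-\bz')=o(\|\bz-\bz'\|)$. Condition (N) asks for only one side of this, so it also admits edges. Condition (P) is Geoffrion's proper Pareto optimality~\cite{geoffrion} of $\bz'$ for the objectives in $I$, when the other objectives are not allowed to increase.

The first proposition shows that every inner point has a joint improvement.

\begin{proposition}\label{pro:joint}
Let $\bw\in WPF$ with $\bw\le\br$. If all points of the $WPF$ within distance $\delta$ of $\bw$ belong to $WPB_{\nu,i}$, then $\bw-\delta\be_{\Ib}\in Z$.
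\end{proposition}

\begin{IEEEproof}
Choose a feasible $\by$ in $[\bw-\delta\be_{\Ib},\bw]$ with the least coordinate sum. Since $\by\le\bw$, it lies on the $WPF$, and hence on $WPB_{\nu,i}$. Each $k\in\Ib$ is therefore improvable at $\by$, and by \eqref{eqn:fill} a small decrease of $y_k$ alone preserves feasibility. Minimality forces $y_k=w_k-\delta$.
\end{IEEEproof}

\subsubsection{Analysis}
The growth law of~\cite{zheng} is the following statement.

\begin{theorem}\label{thm:main}
Let $\bz'$ be an inner point of $WPB_{\nu,i}$, or a rim point with a joint improvement. If (N) or (P) holds, then
\[
\HV(PF,\br)=\Theta(\epsilon^\nu)=\Theta(\Delta^\nu),\quad DDR(\br)=\Theta(\Delta^{-\nu}).
\]
\end{theorem}

\begin{IEEEproof}
\emph{Inscribed box.} Let $\by$ be a joint improvement of $\bz'$. At an inner point, Proposition~\ref{pro:joint} with $\bw=\bz'$ provides one. By \eqref{eqn:fill}, $E(\br)$ contains $[\by,\br]$, so
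\begin{equation}\label{eqn:lower}
\HV(PF,\br)\ge(c\epsilon)^\nu\prod_{k\in\Ib}(z'_k-y_k).
\end{equation}

\emph{Circumscribed box.} Let $t_j=\max\{r_j-z_j:\bz\in E(\br)\}$ be the width of $E(\br)$ in objective $j$. Then
\begin{equation}\label{eqn:upper}
\HV(PF,\br)\le t_1t_2\cdots t_m .
\end{equation}
Every width is at most the diameter of $Z$, so it suffices to show that $t_j=O(\epsilon)$ for $j\in I$.

Fix $j\in I$ and consider the corner $\bq=\br-t_j\be_j$. It lies between $\br$ and a vector attaining $t_j$, so it is feasible by \eqref{eqn:fill}. It lies on the $WPF$, because a feasible $\bz<\bq$ would contradict the maximality of $t_j$. Moreover, $\bq\to\bz'$. Indeed, any limit point of $\bq$ is a feasible vector $\bz'-t\be_j$ with $t\ge0$, and $t=0$ because $j$ is not improvable at $\bz'$.

Under (N), taking $\bz=\bq$ gives
\[
\epsilon-n_jt_j\ \ge\ \bn^\intercal(\bq-\bz')\ \ge\ -\frac{n_j}{2}(\epsilon+t_j)
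\]
for small $\epsilon$, and so $t_j\le(1+2/n_j)\epsilon$. Under (P), taking $\bz=\bq$ gives $z'_j-q_j\le M\epsilon$, and so $t_j\le(1+M)\epsilon$. Thus \eqref{eqn:lower} and \eqref{eqn:upper} yield $\HV(PF,\br)=\Theta(\epsilon^\nu)$.

\emph{Distance.} Every $\bw\in WPF$ has $w_l\le y_l$ for some $l$, and then $\|\br-\bw\|\ge r_l-y_l\ge c\epsilon$ for small $\epsilon$. Since also $\|\br-\bz'\|\le\epsilon$, we have $c\epsilon\le\Delta\le\epsilon$. The claim on the DDR follows from \eqref{eqn:ddr}.
\end{IEEEproof}

The theorem requires neither convexity nor connectedness of the $PF$. It applies to the point $\bz'$ of Section~\ref{ssec:case} for every $p>0$, with $n_j$ proportional to $(1-z'_j)^{p-1}$ on $I$. In the limits $p\to0$ and $p\to\infty$ the $PF$ is finite, and then (N) always holds: a feasible $\bz$ close to $\bz'$ lies above a Pareto-optimal $\bu\le\bz'$, so $z_j\ge u_j=z'_j$ for $j\in I$. Finally, (P) is vacuous when $\nu=1$, and a joint improvement exists by definition when $\nu=m-1$.

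\section{Sharpness of the Hypotheses}\label{sec:sharp}

\subsection{Converse Statements}
The next proposition shows that Theorem~\ref{thm:main} covers every inner point at which the law holds, whatever hypothesis one might use to obtain it. Under (N) or (P), the same is true of the rim points.

\begin{proposition}\label{pro:converse}
Let $\bz'\in WPB_{\nu,i}$, and let $\br$ satisfy \eqref{eqn:approach}.
\begin{enumerate}
\item If $\bz'$ is an inner point and $\HV(PF,\br)=O(\epsilon^\nu)$, then (P) holds.
\item If (N) or (P) holds and $\bz'$ has no joint improvement, then $\HV(PF,\br)=o(\epsilon^\nu)$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
The volume is monotone in $\br$, and \eqref{eqn:fill} passes from $\br$ to all smaller vectors. Since $\bz'+c\epsilon\be_I\le\br\le\bz'+\epsilon\be_I$, we may assume that $\br=\bz'+\epsilon\be_I$.

1) Fix $j\in I$, and define $t_j$ and $\bq$ as above. The facts $\bq\in WPF$ and $\bq\to\bz'$ were proved without (N) or (P). As $\bz'$ is an inner point, Proposition~\ref{pro:joint} applies to $\bw=\bq$ with one fixed $\delta>0$ for all small $\epsilon$. Hence $E(\bz'+2\epsilon\be_I)$ contains the box $[\bq-\delta\be_{\Ib},\,\bz'+2\epsilon\be_I]$, and
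\[
(t_j+\epsilon)\,\epsilon^{\nu-1}\delta^{m-\nu}=O(\epsilon^\nu).
\]
So there are $K,\epsilon_0>0$ such that $t_j\le K\epsilon$ for all $j\in I$ and $0<\epsilon\le\epsilon_0$.

Now let $\bz$ and $j$ be as in (P), and put $\epsilon=\max_{l\in I}(z_l-z'_l)$. This number is positive because $j$ is not improvable at $\bz'$. If $\epsilon\le\epsilon_0$, then $\bz\in E(\br)$ gives $z'_j-z_j\le t_j\le K\epsilon$. Otherwise $z'_j-z_j\le(D/\epsilon_0)\epsilon$, where $D$ is the diameter of $Z$. Thus (P) holds with $M=\max\{K,D/\epsilon_0\}$.

2) Let $F_\epsilon\subset\mathbb R^{m-\nu}$ be the projection of $E(\br)$ onto the coordinates in $\Ib$. The bound $t_j=O(\epsilon)$ for $j\in I$ did not use a joint improvement, so $\HV(PF,\br)=O(\epsilon^\nu)\,\mu(F_\epsilon)$. By compactness, the sets $F_\epsilon$ decrease to the projection of $E(\bz')$ as $\epsilon\to0$. Since there is no joint improvement, that projection lies in the union of the hyperplanes $z_k=z'_k$, $k\in\Ib$. Therefore $\mu(F_\epsilon)\to0$.
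\end{IEEEproof}

\subsection{Test Problems with Degenerate Points}
Both kinds of exceptional point occur, even when the entire $PF$ is properly Pareto-optimal. Let $P\subset[-1,1]^3$ be a compact set on which $z_1+z_2+z_3$ is constant, and put
\[
Z=\bigcup_{\bu\in P}\,[\bu,(2,2,2)^\intercal].
\]
Then \eqref{eqn:fill} holds and $PF=P$. From any point of $P$, a gain in one objective is at most the total loss in the other two. Hence the $PF$ is properly Pareto-optimal, with trade-off bound $2$.

\subsubsection{A Degenerate Normal Vector}
Take
\[
P=\{(s^3,-s,s-s^3)^\intercal:|s|\le1\},\qquad \bz'=(0,0,1)^\intercal.
\]
All of $Z$ satisfies $z_1+z_2^3\ge0$. Since $|s-s^3|<1/2$, this inequality describes $Z$ exactly near $\bz'$. So $\bz'$ is an inner point with $I=\{1,2\}$, but the surface normal $(1,0,0)^\intercal$ has a zero entry in $I$. For $\br=(\epsilon,\epsilon,1)^\intercal$, the box between $\br$ and the point of $P$ with $s^3=\epsilon/2$ gives
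\[
\HV(PF,\br)\ge\tfrac12(\epsilon/2)^{4/3}.
\]
This is not $O(\epsilon^2)$. Proper Pareto optimality of the $PF$ alone therefore cannot replace (N) or (P).

\subsubsection{A Rim Point without a Joint Improvement}
Take
\[
P=\{(s,-s,-1)^\intercal,\ (s,-1,-s)^\intercal:0\le s\le1\},\quad \bz'=\mathbf 0.
\]
Objectives $2$ and $3$ are improvable at $\bz'$, but not together. All of $Z$ has $z_1\ge0$, so $I=\{1\}$ and (N) holds with $\bn=\be_1$. For $\br=(\epsilon,0,0)^\intercal$, the slice of $E(\br)$ at $z_1=s\in[0,\epsilon]$ is a union of two rectangles with total area $2s-s^2$. Hence
\[
\HV(PF,\br)=\epsilon^2-\epsilon^3/3,
\]
although $\nu=1$.

\section{Conclusion}\label{sec:conclusion}
This paper proves the growth law of Zheng, Deng, and Wang by comparing the enclosed region with two boxes. The objectives that can be improved at no cost give $m-\nu$ sides of order one, and the remaining objectives give $\nu$ sides of order $\Delta$. At an inner point of $WPB_{\nu,i}$, the law holds exactly when the trade-offs among those $\nu$ objectives are bounded.

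The two test problems show that at degenerate points the category alone does not determine the growth rate. Classifying the rates at such points, and measuring their effect on evolutionary algorithms, are left for future work.

\end{document}
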